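# A short proof of strong convergence of the scaled forward-backward algorithm for the split monotone variational inclusion problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zheng and Guo that their inexact scaled forward-backward algorithm converges strongly to a solution of the split monotone variational inclusion problem in real Hilbert spaces. The hypotheses are that a solution exists, the step sizes obey the usual bounds, the viscosity parameters tend to zero with divergent sum, and the inertial, scaling and additive errors are summable. One inequality shows that every sufficiently late step either contracts the distance to the limit by a prescribed factor or ends near the limit, up to a summable error. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences. The two bounded variation conditions of the original theorem are not used.

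**Keywords.** Split monotone variational inclusion problem; Forward-backward algorithm; Viscosity approximation; Strong convergence.

## 1. Introduction

For $i=1,2$, let $H_i$ be a real Hilbert space, $B_i:H_i\to2^{H_i}$ a maximal monotone operator and $C_i:H_i\to H_i$ a $\nu_i$-inverse strongly monotone operator. Given a bounded linear operator $A:H_1\to H_2$, the split monotone variational inclusion problem asks for a point of
$$\Omega=\{x\in H_1:\ 0\in(B_1+C_1)x,\ \ 0\in(B_2+C_2)Ax\}. \tag{1.1}$$
When $C_1=C_2=0$ and $B_1,B_2$ are normal cone operators, this is the split feasibility problem of Censor and Elfving [1].

Problem (1.1) is due to Moudafi [2], who studied the weak convergence of
$$x_{n+1}=U\big(x_n+\gamma A^*(T-I)Ax_n\big), \tag{1.2}$$
where $U$ and $T$ are the forward-backward operators of the two inclusions. A standard way to obtain strong convergence, going back to Halpern [3] and Moudafi [4], is to average the basic step $S_n$ with a contraction $f$:
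$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n. \tag{1.3}$$
In 2024, Zheng and Guo [5] combined (1.2) and (1.3) with inertia, scaling and additive errors, obtaining algorithm (3.1) below. Their main result [5, Theorem 3.3] gives strong convergence to the point $x^*=P_\Omega f(x^*)$ when $\Omega\ne\emptyset$, the errors are summable and the parameters satisfy suitable control conditions. The proof first bounds the iterates. It then compares consecutive steps to get $\|x_{n+1}-x_n\|\to0$, identifies the weak cluster points, and applies Xu's lemma [6] to a recursion for $\|x_n-x^*\|^2$.

Another route is available for schemes of the form (1.3). Maingé [7] introduced the device of examining the indices at which the distance to the expected limit increases. With it, bounded variation conditions can be avoided for strongly nonexpansive and related operators; see Saejung [8], Aoyama and Kohsaka [9], and Aoyama and Toyoda [10]. These are the closest earlier works in method. The resulting case analysis is often packaged in the sequence lemmas of Saejung and Yotkaew [11] or He and Yang [12]. This route still needs a bound on the iterates, the squared recursion and Xu's lemma.

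Our proof modifies Maingé's idea. Put $\kappa=(1-\mu)/2$, where $\mu$ is the contraction constant of $f$. We examine the indices at which the error-free step *fails to reduce the distance to $x^*$ by the factor $1-\kappa\alpha_n$*. At these indices the single inequality (3.7) gives boundedness, vanishing residuals and convergence. The other indices need no analysis, since their steps contract by definition. We are not aware of an earlier proof arranged in this way. The contribution is the proof: the weakening of the hypotheses is to be expected from [8]–[10].

Section 2 collects the standard facts and proves the only lemma. Section 3 proves the convergence theorem and deduces bounded perturbation resilience. Section 4 compares the argument with the earlier ones and records the origin of its ingredients.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $I$ is the identity. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence.

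**Definition 2.1.** An operator $B:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. An operator $C:H\to H$ is *$\nu$-inverse strongly monotone*, where $\nu>0$, if
$$\langle Cx-Cy,x-y\rangle\ge\nu\|Cx-Cy\|^2\qquad(x,y\in H).$$

Besides Banach's contraction principle, we use three textbook facts [13].

- If $B$ is maximal monotone and $t>0$, the resolvent $J_t^B=(I+tB)^{-1}$ is single-valued, everywhere defined and non-expansive (that is, 1-Lipschitz).
- The projection $P_K$ onto a nonempty closed convex set $K$ is non-expansive, and $\langle x-P_Kx,q-P_Kx\rangle\le0$ for all $x\in H$ and $q\in K$.
- Every bounded sequence in $H$ has a weakly convergent subsequence.

The following properties of the forward-backward operator are also known (see [13, Chapters 4 and 26]). We include a full proof.

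**Lemma 2.2.** *Let $B$ be maximal monotone and $C$ be $\nu$-inverse strongly monotone on $H$. Let $0<t<2\nu$ and $0<c\le1-t/(2\nu)$, and put $W=J_t^B(I-tC)$ and $R=I-W$.*

*(i) For all $x,y\in H$,*
$$2\langle Rx-Ry,x-y\rangle\ge(1+c)\|Rx-Ry\|^2. \tag{2.1}$$
*In particular, $W$ is non-expansive.*

*(ii) If $x_n\rightharpoonup q$ and $Rx_n\to0$, then $Rq=0$.*

*(iii) The set $R^{-1}(0)$ equals $(B+C)^{-1}(0)$ and is closed and convex.*

*Proof.* (i) Put $a=x-y$, $r=Rx-Ry$ and $h=Cx-Cy$. By the definition of the resolvent, $Rx-tCx\in tB(Wx)$, and likewise for $y$. Monotonicity of $B$ gives $\langle r-th,a-r\rangle\ge0$, so
$$\langle r,a\rangle-\|r\|^2\ge t\langle h,a-r\rangle\ge t\nu\|h\|^2-t\|h\|\|r\|\ge-\frac{t}{4\nu}\|r\|^2.$$
This proves (2.1). Consequently $\|Wx-Wy\|^2=\|a-r\|^2\le\|a\|^2$.

(ii) Take $x=x_n$ and $y=q$ in (2.1). The left side tends to $0$ and the right side to $(1+c)\|Rq\|^2$.

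(iii) The equation $Wq=q$ means $q-tCq\in q+tBq$, that is, $0\in(B+C)q$. Moreover, $Rq=0$ if and only if $2\langle Rx,x-q\rangle\ge\|Rx\|^2$ for every $x$: use (2.1) in one direction and $x=q$ in the other. Each of these inequalities defines a closed convex set of points $q$. □

## 3. The Algorithm and Its Convergence Analysis

Subsection 3.1 contains the main theorem, and Subsection 3.2 its consequence for bounded perturbations.

### 3.1. The scaled forward-backward algorithm

Fix $\lambda\in(0,2\nu_1)$, $\varsigma\in(0,2\nu_2)$ and a $\mu$-Lipschitz map $f:H_1\to H_1$ with $\mu\in[0,1)$. For each $x\in H_i$, let $D_i(x)$ be a bounded linear operator on $H_i$. Starting from any $x_0,x_1\in H_1$, the algorithm of [5] computes, for $n\ge1$,
$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1})+e_n,\\
z_n=y_n+\gamma_nA^*\big(J_\varsigma^{B_2}(Ay_n-\varsigma D_2(Ay_n)C_2Ay_n)-Ay_n\big),\\
x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)J_\lambda^{B_1}\big(z_n-\lambda D_1(z_n)C_1z_n\big).
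\end{cases} \tag{3.1}$$
We write $\varrho_i(x)=D_i(x)C_ix-C_ix$ for the scaling errors.

**Assumption 3.1.** For $i=1,2$, the operator $B_i$ is maximal monotone and $C_i$ is $\nu_i$-inverse strongly monotone. The operator $A$ is bounded and linear, and $\Omega\neq\emptyset$.

**Assumption 3.2.** The parameters and errors satisfy:

(i) $\theta_n\in[0,1)$ and $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$;

(ii) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(iii) $0<\inf_n\gamma_n\le\sup_n\gamma_n<\infty$, and $\gamma_n\|A\|^2\le1$ for all $n$;

(iv) $\sum_n\|e_n\|<\infty$;

(v) $\sum_n\|\varrho_1(z_n)\|<\infty$ and $\sum_n\|\varrho_2(Ay_n)\|<\infty$.

Since $\|AA^*\|=\|A\|^2$, these conditions follow from those of [5, Theorem 3.3]. That theorem further requires $\sum_n|\alpha_n-\alpha_{n-1}|<\infty$, $\sum_n|\gamma_n-\gamma_{n-1}|<\infty$, $\sup_n\gamma_n<1/\|AA^*\|$ and $\lambda,\varsigma<2\min\{\nu_1,\nu_2\}$. It is therefore contained in the next statement.

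**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there is a unique $x^*\in\Omega$ with $x^*=P_\Omega f(x^*)$, and the iterates of (3.1) satisfy $x_n\to x^*$.*

*Proof.* Put
$$U=J_\lambda^{B_1}(I-\lambda C_1),\quad T=J_\varsigma^{B_2}(I-\varsigma C_2),\quad R_1=I-U,\quad R_2=I-T,$$
and fix $c>0$ such that (2.1) holds for both $R_1$ and $R_2$. By Lemma 2.2 (iii), the set $\Omega=\{q:R_1q=0,\ R_2Aq=0\}$ is closed and convex. Hence the contraction $P_\Omega f$ has a unique fixed point $x^*$, and $b=f(x^*)-x^*$ satisfies
$$\langle b,q-x^*\rangle\le0\qquad(q\in\Omega). \tag{3.2}$$

**We first describe the error-free step from $y_n$.** It is given by
$$v_n=y_n-\gamma_nA^*R_2Ay_n,\qquad u_n=Uv_n=v_n-R_1v_n,\qquad w_n=\alpha_nf(y_n)+(1-\alpha_n)u_n.$$
The resolvents and $U$ are non-expansive, so
$$\|x_{n+1}-w_n\|\le\lambda\|\varrho_1(z_n)\|+\|z_n-v_n\|\le\lambda\|\varrho_1(z_n)\|+\varsigma\gamma_n\|A\|\|\varrho_2(Ay_n)\|.$$
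By Assumption 3.2, the right side and $\|y_{n+1}-x_{n+1}\|$ are summable. Thus
$$\delta_n:=\|y_{n+1}-w_n\|\quad\text{satisfies}\quad\sum_n\delta_n<\infty. \tag{3.3}$$

Set
$$d_n=\|y_n-x^*\|,\qquad r_n=\|w_n-x^*\|,\qquad g_n=d_n-\|u_n-x^*\|,\qquad\kappa=\frac{1-\mu}{2}.$$
Expand the squares and use (2.1), together with $R_2Ax^*=0$, $R_1x^*=0$ and $\gamma_n\|A\|^2\le1$:
$$\begin{aligned}
\|v_n-x^*\|^2&\le d_n^2-2\gamma_n\langle R_2Ay_n,Ay_n-Ax^*\rangle+\gamma_n\|R_2Ay_n\|^2\le d_n^2-c\gamma_n\|R_2Ay_n\|^2,\\
\|u_n-x^*\|^2&=\|v_n-x^*\|^2-2\langle R_1v_n,v_n-x^*\rangle+\|R_1v_n\|^2\le\|v_n-x^*\|^2-c\|R_1v_n\|^2.
\end{aligned}$$
Therefore $g_n\ge0$ and
$$c\gamma_n\|R_2Ay_n\|^2+c\|R_1v_n\|^2\le d_n^2-\|u_n-x^*\|^2\le2d_ng_n. \tag{3.4}$$
Since $w_n-x^*-\alpha_nb=\alpha_n(f(y_n)-f(x^*))+(1-\alpha_n)(u_n-x^*)$, the triangle inequality gives
$$\|w_n-x^*-\alpha_nb\|\le(1-2\kappa\alpha_n)d_n-(1-\alpha_n)g_n. \tag{3.5}$$

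**Next, we show that the steps which fail to contract end near $x^*$.** Let
$$E=\{n:\ r_n>(1-\kappa\alpha_n)d_n\}. \tag{3.6}$$
For $n\in E$ we have $r_n>d_n/2\ge0$ and
$$(1-2\kappa\alpha_n)d_n\le(1-\kappa\alpha_n)^2d_n\le(1-\kappa\alpha_n)r_n.$$
Take the inner product of $w_n-x^*-\alpha_nb$ with the unit vector $(w_n-x^*)/r_n$. By (3.5),
$$r_n-\alpha_n\frac{\langle b,w_n-x^*\rangle}{r_n}\le(1-\kappa\alpha_n)r_n-(1-\alpha_n)g_n.$$
Rearranging, we obtain
$$\boxed{\ \kappa r_n+\frac{1-\alpha_n}{\alpha_n}\,g_n\le\frac{\langle b,w_n-x^*\rangle}{r_n}\le\|b\|\qquad(n\in E).\ } \tag{3.7}$$

Suppose that $E$ is infinite, and let $n\to\infty$ within $E$. By (3.7), $r_n$ is bounded and $g_n\to0$. Since $\|u_n-x^*\|\le d_n<2r_n$, the points $w_n$, $y_n$, $u_n$ and $f(y_n)$ are bounded. Now (3.4) and $\inf_n\gamma_n>0$ give $R_2Ay_n\to0$ and $R_1v_n\to0$. Hence the differences
$$y_n-v_n=\gamma_nA^*R_2Ay_n,\qquad v_n-u_n=R_1v_n,\qquad w_n-u_n=\alpha_n(f(y_n)-u_n)$$
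all tend to $0$.

Every subsequence of $E$ has a further subsequence along which $w_n\rightharpoonup q$ for some $q$. Along it, $v_n\rightharpoonup q$ and $Ay_n\rightharpoonup Aq$, so $q\in\Omega$ by Lemma 2.2 (ii). Then (3.7) and (3.2) give
$$\kappa r_n^2\le\langle b,w_n-x^*\rangle\to\langle b,q-x^*\rangle\le0.$$
It follows that $r_n\to0$ along the whole of $E$.

**Finally, we combine the two kinds of steps.** Let $\varepsilon>0$. Whether $E$ is finite or infinite, there is $N$ such that $r_n\le\varepsilon$ for all $n\in E$ with $n\ge N$. By (3.3) we may also require $\sum_{k\ge N}\delta_k\le\varepsilon$. The definition of $E$ yields
$$d_{n+1}\le r_n+\delta_n\le\max\{\varepsilon,(1-\kappa\alpha_n)d_n\}+\delta_n\qquad(n\ge N).$$
By induction,
$$d_n\le\varepsilon+d_N\prod_{k=N}^{n-1}(1-\kappa\alpha_k)+\sum_{k=N}^{n-1}\delta_k\qquad(n\ge N).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$, so $\limsup_nd_n\le2\varepsilon$. As $\varepsilon$ was arbitrary, $y_n\to x^*$. Since $x_n-y_n\to0$, we conclude that $x_n\to x^*$. □

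### 3.2. Bounded perturbations

The resilience result [5, Theorem 3.6] follows by the same substitution as in [5]. Let $\{\xi_n\}_{n\ge0}\subset H_1$ be bounded, and let $\beta_n\ge0$ with $\sum_n\beta_n<\infty$. Replace the first line of (3.1) by
$$\hat x_n=x_n+\beta_n\xi_n,\qquad y_n=\hat x_n+\theta_n(\hat x_n-\hat x_{n-1}). \tag{3.8}$$

**Corollary 3.4.** *If Assumption 3.1 holds, and conditions (i)–(iii) and (v) of Assumption 3.2 hold along the perturbed iteration, then its iterates converge strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* The perturbed iteration is (3.1) with $e_n=(1+\theta_n)\beta_n\xi_n-\theta_n\beta_{n-1}\xi_{n-1}$. Since $\sum_n\|e_n\|<\infty$, Theorem 3.3 applies. □

## 4. Comparison with the Earlier Proofs

Table 1 lists the stages of three arguments. The middle column describes Lemmas 3.3 and 4.7 of [10], as a representative of Maingé's method. Those lemmas cover general operators in Banach spaces. To apply them to (3.1), one must still verify the operator hypotheses and account for the errors.

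**Table 1.** Stages of the convergence proofs

| Stage | Zheng–Guo [5] | Aoyama–Toyoda [10] | Section 3 |
|---|---|---|---|
| Preliminary bound on all iterates | yes | yes | no |
| Comparison of consecutive steps using bounded variation | yes | no | no |
| Recursion for the squared distance to the limit | yes | yes | no |
| Maingé's index construction | no | yes | no |
| Applications of Xu's lemma | two | two | none (one direct induction) |
| Passages from small residuals to the variational inequality | one | two | one |
| Separate reduction of $f$ to a constant map | no | yes | no |

The lemmas of [11, 12] move Maingé's case analysis into a citation, but the preliminary bound and the squared recursion must still be supplied. The same two stages remain in the familiar variant that puts the residuals, divided by $\alpha_n$, into the error term of Xu's lemma.

The savings here come from the threshold in (3.6). With the factor $1$ in place of $1-\kappa\alpha_n$, the steps outside $E$ would merely not increase the distance, and a second argument would be needed to exclude a positive limit. With the factor $1-2\kappa\alpha_n$, the term $\kappa r_n$ in (3.7) would be lost. The intermediate factor leaves half of the contraction to each kind of step. In addition, the errors enter only through $d_{n+1}\le r_n+\delta_n$. They are never multiplied by the iterates, so no bound on the iterates is needed to sum them.

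Apart from Maingé's idea, three ingredients are borrowed:

- Controlling residuals by the loss of distance $g_n$ is the idea behind the strongly nonexpansive maps of Bruck and Reich [14], and it is used in this way in [8, 10].
- An estimate of the form $\kappa r_n^2\le\langle b,w_n-x^*\rangle$, followed by weak compactness, is the classical argument for Browder's implicit scheme [15] and its viscosity version [4, 16].
- The closing induction is a simple form of the product estimate that underlies Xu's lemma [6].

## 5. Conclusion

Under Assumptions 3.1 and 3.2, strong convergence of the inexact scaled forward-backward algorithm follows from one standard estimate for the forward-backward operator and one inequality for the steps that fail to contract. This proves the main theorem of [5] in full, together with its consequence for bounded perturbations, without bounded variation of $\{\alpha_n\}$ or $\{\gamma_n\}$.
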